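# Sharp Identifiability Thresholds for Multi-Layer Bilinear Regression with Known Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive matrix completion and communication through a reconfigurable intelligent surface (RIS) share the noiseless two-layer model $Y=C(S\odot HX)$, with $S$ known. We determine when $Y$ identifies the factors if all dimensions, including the rank, grow proportionally. The matrix $C$ may be known or unknown, and $S$ may be i.i.d. on any finite alphabet. The answer consists of three explicit inequalities. Two count equations. The third requires enough entries of $S$ to differ from its most likely nonzero value. Compressive matrix completion is therefore possible exactly in a window of sampling ratios, and above this window every estimator has an error floor. For blind RIS estimation, random one-bit phases attain the parameter count. For generic gains and nonincreasing widths after the first layer, we show that the parameter count is the threshold at every depth.

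## I. Introduction

For cascaded problems in matrix factorization and communication, Zou, Zhang and Yang [1] studied the multi-layer generalized bilinear model

$$X^{(\ell+1)}=\phi^{(\ell)}\big(H^{(\ell)}X^{(\ell)},W^{(\ell)}\big),\qquad \ell=1,\dots,L. \tag{1}$$

Here $H^{(\ell)}$ is $N_{\ell+1}\times N_\ell$, the input $X=X^{(1)}$ has $K$ columns, and only $Y=X^{(L+1)}$ is observed. They proposed the ML-BiGAMP algorithm and analyzed it by heuristic state evolution and the replica method. Two of their examples multiply the hidden layer by known gains. Without noise, both read

$$Y=C\big(S\odot HX\big),\qquad H=H^{(1)},\quad C=H^{(2)}. \tag{2}$$

We ask a question that precedes the choice of algorithm: *for which dimensions and which gains does $Y$ determine the factors?* In particular, [1] reports that more valid entries improve compressive matrix completion. Does this persist at all sampling ratios?

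Without the second layer, a binary $S$ gives ordinary matrix completion. Its sample complexity is now known up to constants [2], and there are algebraic criteria for generic completability [3], [4]. These results do not cover a compression shared by all columns. For (2) with known $X$, He and Yuan [5] combined sparse factorization with matrix completion. They observed numerically that their method fails when the on/off pattern is too sparse or too dense. For unknown $X$, de Araújo *et al.* [6] proposed a tensor receiver that repeats coded symbols, and derived dimension conditions from its three least-squares subproblems. To our knowledge, no sharp threshold was available for (2), with $C$ either known or unknown.

The contributions are as follows.

- We find the threshold for global uniqueness in (2), for every i.i.d. finite-alphabet $S$, with $C$ known or unknown. It includes a phase in which recovery is impossible although equations outnumber unknowns.
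- For known $C$ and Gaussian factors, we give an explicit error floor in that phase.
- For generic gains, we find the threshold for identifying all matrices of a network of any depth whose widths do not increase after the first layer.

Section II describes the two examples. Sections III and IV state the results, and Section V evaluates them for the experiment of [1]. The proofs are in the appendices and use neither state evolution nor replicas.

*Notations:* $\odot$ is the entrywise product, and $D_s=\operatorname{diag}(s)$. The columns of $S$ and $X$ are $s_k$ and $x_k$, and $D_k=D_{s_k}$. For a set $J$ of coordinates, $F^J$ is the coordinate subspace over the field $F$, and $G|_J$ is the restriction of a subspace $G$ to $J$. An $h$-dimensional subspace is *MDS* if its restriction to every $h$ coordinates is injective.

## II. Examples of Bilinear Regression with Known Gains

### A. Compressive Matrix Completion

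In [1, Sec. II-D], the target is the low-rank matrix $Z=HX$. The binary matrix $S$ marks its valid entries, and $C$ compresses each masked column. If every entry is valid, then $Y=CZ$, and the component of $Z$ in $\ker C$ is lost. Missing entries make the measurements vary between columns, so they supply information as well as remove it.

### B. RIS-Aided MIMO System

In [1, Sec. II-C] and [5], $H$ and $C$ are the channels to and from the surface. Column $k$ of $S$ is the configuration of the surface at time $k$. A blind receiver knows $S$ and seeks both channels and the data $X$. The quantity of interest is the shortest block length $K$ that permits this.

## III. Thresholds for the Two-Layer Model

### A. Problem Formulation

Matrices are over $\mathbb K=\mathbb R$ or $\mathbb C$. Write $(r,n,m)=(N_1,N_2,N_3)$. In the large system limit, $n\to\infty$ and

$$r/n\to\rho,\qquad m/n\to\delta,\qquad K/n\to\kappa,\qquad 0<\rho<\delta<1,\quad 0<\kappa<\infty .$$

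The entries of $S$ are i.i.d. with a fixed law $\nu$, whose support $\mathcal A\subset\mathbb K$ is finite. Define

$$\epsilon=1-\nu(0),\qquad q=1-\max_{\lambda\ne0}\nu(\lambda).$$

Set $\theta=0$ if $C$ is known, and $\theta=1$ otherwise.

The triple $(C,H,X)$ is *generic* if its entries are algebraically independent over $\mathbb Q(S)$. This holds almost surely under any prior with a density. The output is unchanged by

$$(C,H,X)\mapsto(C\Lambda^{-1},\ \Lambda HR^{-1},\ RX), \tag{3}$$

where $R$ is invertible, $\Lambda$ is invertible and diagonal, and $\Lambda=I$ if $\theta=0$. This family has dimension $r^2+\theta n$. A triple is *identifiable* if every triple with the same output, and with the same $C$ if $\theta=0$, has the form (3).

### B. Main Results

Define

$$\begin{aligned}
\Delta_1&=\kappa(\delta-\rho)-\rho(1-\rho)-\theta\delta,\\
\Delta_2&=\kappa(\epsilon-\rho)-\rho(1-\rho),\\
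\Delta_3&=\kappa q-\rho(1-\delta)-\theta\rho .
\end{aligned} \tag{4}$$

**Proposition 1 (Threshold).** *The following hold with probability tending to one over $S$.*

*(a) If $\Delta_1,\Delta_2,\Delta_3>0$, every generic triple is identifiable.*

*(b) If some $\Delta_i<0$, no generic triple is identifiable. Near such a triple, the solutions form a manifold whose dimension exceeds $r^2+\theta n$ by at least $(|\Delta_i|-o(1))n^2$.*

*Proof:* See Appendix A for (b), and Appendices B–D for (a).

The margin $\Delta_1$ compares the entries of $Y$ with all unknowns. The margin $\Delta_2$ compares the nonzero gains with the unknowns in $Z$. To interpret $\Delta_3$, let $\lambda$ be the most likely nonzero gain and write

$$y_k=\lambda CHx_k+C(D_k-\lambda I)Hx_k. \tag{5}$$

The first term sees only the product $CH$. The two layers must be separated through the roughly $qn$ coordinates on which $s_k$ differs from $\lambda$. Part (a) shows that there is no further obstruction.

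**Proposition 2 (Error floor).** *Let $\theta=0$ and $\kappa>\rho$. Let $H$ and $X$ be independent real standard Gaussian matrices, independent of $(C,S)$. Every estimator $\hat Z$ of $Z=HX$ from $(Y,C,S)$ satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E\|\hat Z-Z\|_F^2}{\mathbb E\|Z\|_F^2}\ \ge\ \Big(1-\sqrt{\rho/\kappa}\Big)^2\Big(1-\delta-\frac{\kappa q}{\rho}\Big).$$

*The bound also holds when independent noise is added in either layer.*

*Proof:* See Appendix A.

The bound is positive exactly when $\Delta_3<0$.

### C. Special Cases

**(On/off gains)** Here $q=1-\epsilon$. Apart from boundary cases, identifiability holds exactly when $\Delta_1>0$ and

$$\rho+\frac{\rho(1-\rho)}{\kappa}\ <\ \epsilon\ <\ 1-\frac{\rho(1-\delta+\theta)}{\kappa}. \tag{6}$$

If $\Delta_1>0$, then $\kappa>\rho$, and this window contains $\epsilon=(1-\theta/\kappa)\delta$.

**(Phase shifts)** If $\epsilon\ge\delta$ and $q\ge1/4$, then $\Delta_1>0$ implies the other two conditions. Clearly $\Delta_2\ge\Delta_1$. The inequalities $4(1-\delta)(\delta-\rho)\le1-\rho$ and $4\rho(\delta-\rho)\le\delta$ give $\Delta_3>0$. For uniform gains $\pm1$, the blind threshold is therefore

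$$K\sim\frac{N_2N_3+N_1(N_2-N_1)}{N_3-N_1}.$$

This is the parameter count, so no choice of $S$ improves its leading order.

**(Pilots)** Knowing $r$ columns of $X$ fixes $R$ in (3) and leaves the thresholds unchanged. In case (a), the remaining data are then determined exactly.

## IV. Threshold for the Multi-Layer Model

Fix $L\ge2$ and consider

$$Y=H^{(L)}\Big(S^{(L-1)}\odot H^{(L-1)}\big(\cdots (S^{(1)}\odot H^{(1)}X)\big)\Big).$$

The gains are known, while $X$ and all $H^{(\ell)}$ are unknown. The ambiguity (3) now has one diagonal matrix for each hidden layer. Put $n=N_2$ and assume

$$N_2\ge N_3\ge\dots\ge N_{L+1},\qquad N_\ell/n\to\rho_\ell,\qquad 0<\rho_1<\rho_{L+1},\qquad K/n\to\kappa .$$

**Proposition 3 (Arbitrary depth).** *Suppose the entries of all gains and factors are algebraically independent over $\mathbb Q$. Let*

$$\Delta=\kappa(\rho_{L+1}-\rho_1)-\sum_{\ell=1}^L\rho_\ell\rho_{\ell+1}+\rho_1^2 .$$

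*For all large $n$, the factors are identifiable if $\Delta>0$ and are not identifiable if $\Delta<0$.*

*Proof:* See Appendix E.

The hypothesis holds almost surely for independent entries with atomless laws, which includes continuous phase shifts.

## V. Evaluation and Discussion

The completion experiment in [1, Sec. VI-B] has $\delta=1/2$ and $\kappa=1$. For known $C$, Proposition 1 gives the critical rank ratio

$$\rho^\ast(\epsilon)=\min\Big\{1-\sqrt{1-\epsilon},\ \ 1-\tfrac1{\sqrt2},\ \ 2(1-\epsilon)\Big\}.$$

It increases up to $\epsilon=1/2$, stays constant up to $\epsilon\approx0.854$, and then falls linearly to zero. The improvement with more valid entries reported in [1] thus cannot persist at high sampling ratios.

For example, at $\rho=0.2$ the recovery window is $0.36<\epsilon<0.9$. At $\epsilon=0.95$, Proposition 2 bounds the limiting normalized error of every estimator below by $0.076$, or about $-11$ dB. The success criterion in [1] is $-50$ dB.

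## VI. Conclusion

The identifiability threshold of (2) depends on the gain distribution only through its mass at zero and its largest other atom. Generic gains attain the parameter count at every depth, under the stated ordering of widths. The positive results concern noiseless uniqueness for generic factors. They do not show that ML-BiGAMP, or any efficient algorithm, reaches the thresholds. The boundary cases and finite-alphabet gains at depth $L>2$ also remain open.

## Appendix A: Proof of Propositions 1(b) and 2

Column $k$ of the differential of (2) is

$$(\dot CD_kH+CD_k\dot H)x_k+CD_kH\dot x_k, \tag{7}$$

with $\dot C=0$ if $\theta=0$. Let $U=\operatorname{im}H$. Take subspaces $E\subset\mathbb K^m$ and $G\supset U$, and require $\operatorname{im}\dot C\subset E$ and $\operatorname{im}\dot H\subset G$. Then (7) lies in $E+CD_kG$. The kernel of the differential therefore has dimension at least

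$$n\dim E+r\dim G+rK-\sum_k\dim(E+CD_kG).$$

Use the following choices, replacing $E$ by $0$ when $\theta=0$. The last bound follows from (5).

| $i$ | $E$ | $G$ | Upper bound on $\dim(E+CD_kG)$ |
|---|---|---|---|
| 1 | $\mathbb K^m$ | $\mathbb K^n$ | $m$ |
| 2 | $0$ | $\mathbb K^n$ | number of nonzero entries of $s_k$ |
| 3 | $CU$ | $U\oplus\ker C$ | $r$ plus the number of entries of $s_k$ other than $\lambda$ |

By the law of large numbers, choice $i$ gives a kernel of dimension at least $r^2-(\Delta_i+o(1))n^2$. The differential has maximal rank at a generic point, so its rank is locally constant there. The constant rank theorem proves Proposition 1(b).

For Proposition 2, reveal $X$, $CH$, the noise, and all entries $z_{ik}$ with $s_{ik}\ne\lambda$. By (5), these data determine $Y$. Given $CH$, the component of $H$ in $\ker C$ is a standard Gaussian vector of dimension at least $r(n-m)$. The revealed entries impose $(q+o(1))nK$ linear conditions on it. The conditional covariance of $H$ is thus an orthogonal projection of rank at least $r(n-m)-(q+o(1))nK$.

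The conditional mean square error for $Z$ is at least this rank times $\sigma_{\min}(X)^2$. We have $\sigma_{\min}(X)^2/K\to(1-\sqrt{\rho/\kappa})^2$ in probability [7], and $\mathbb E\|Z\|_F^2=nrK$. Fatou's lemma completes the proof. ∎

## Appendix B: Two Lemmas on Linear Systems

To prove uniqueness, we will evaluate (7) at block-diagonal matrices over a finite field. Lemma 1 will eliminate the off-diagonal blocks of a kernel vector, and Lemma 2 the diagonal blocks.

Condition (8) below is a semistability condition in the sense of King [8]. For uniform vectors it is close to the threshold criterion for random linear codes in [9]. Our vectors can be far from uniform, and we treat them by an exposure argument in the style of Odlyzko [10].

**Lemma 1.** *Let $F$ be a finite field. Let $V_1,\dots,V_L$ and $W_1,\dots,W_K$ be $F$-spaces of dimension at most $t$. Fix linear maps $\Phi_{k\ell}:V_\ell\to W_k$ and a subspace $T_0\subset\bigoplus_kW_k$.*

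*For $k\le K$ and $j\le p$, let $\xi_{kj}=(\xi_{kj\ell})_\ell\in\bigoplus_\ell F^{n_{j\ell}}$ be independent random vectors, where $n_{j\ell}\le t$. Assume that each avoids any given affine hyperplane with probability at least $\gamma$. Suppose that for some $\sigma>0$, every nonzero tuple of subspaces $E_\ell\subset V_\ell$ satisfies*

$$\sum_k\dim\sum_\ell\Phi_{k\ell}E_\ell\ \ge\ \dim T_0+\sum_\ell\Big(\sigma+\sum_jn_{j\ell}\Big)\dim E_\ell . \tag{8}$$

*Then, except with probability at most $p|F|^{2Lt^2}(1-\gamma)^{\sigma/t-Lt}$, the only linear maps $P_{j\ell}:F^{n_{j\ell}}\to V_\ell$ with $\big(\sum_{j,\ell}\Phi_{k\ell}P_{j\ell}\xi_{kj\ell}\big)_k\in T_0$ are zero.*

*Proof.* For a tuple $E$, put $W(E)=\bigoplus_k\sum_\ell\Phi_{k\ell}E_\ell$. Define

$$A_j(P)=\Big(\sum_\ell\Phi_{k\ell}P_\ell\xi_{kj\ell}\Big)_k,\qquad T_j=T_{j-1}+\operatorname{im}A_j .$$

The domain of $A_j$ has dimension at most $Lt^2$. Set

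$$g_j(E)=\dim(W(E)+T_j)-\dim T_j,\qquad b_j(E)=\sum_\ell\Big(\sigma+\sum_{i>j}n_{i\ell}\Big)\dim E_\ell .$$

We show inductively that $g_j\ge b_j$ and that $A_j$ is injective modulo $T_{j-1}$. The second assertion, for all $j$, proves the lemma. By (8), $g_0\ge b_0$.

Condition on the first $j-1$ groups of vectors, and assume $g_{j-1}\ge b_{j-1}$. Call $E$ *tight* if $g_{j-1}(E)\le b_{j-1}(E)+Lt^2$. A tuple that is not tight satisfies $g_j(E)\ge b_j(E)$ automatically.

Fix a tight $E$ and a $P$ such that $E'=(E_\ell+\operatorname{im}P_\ell)_\ell$ differs from $E$. Then

$$g_{j-1}(E')-g_{j-1}(E)\ge\sigma-Lt^2 .$$

Modulo $W(E)+T_{j-1}$, write $A_j(P)=\sum_kM_k\xi_{kj}$. Each $M_k$ has rank at most $t$, and their images span a space of dimension $g_{j-1}(E')-g_{j-1}(E)$. Hence at least $\sigma/t-Lt$ indices $k$ satisfy $\operatorname{im}M_k\not\subset\sum_{l>k}\operatorname{im}M_l$.

Expose the vectors in increasing order of $k$. For the sum to vanish, its $k$th partial sum must lie in $\sum_{l>k}\operatorname{im}M_l$. At each of the indices just found, this confines $\xi_{kj}$ to an affine hyperplane. The sum therefore vanishes with probability at most $(1-\gamma)^{\sigma/t-Lt}$.

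There are at most $|F|^{2Lt^2}$ pairs $(E,P)$. Outside the union of these events, for every tight $E$, we have $A_j(P)\in W(E)+T_{j-1}$ exactly when $\operatorname{im}P_\ell\subset E_\ell$ for all $\ell$. The tight tuple $E=0$ gives injectivity. For any other tight tuple, it follows that

$$g_j(E)=g_{j-1}(E)-\sum_\ell n_{j\ell}\dim E_\ell\ge b_j(E). \qquad ∎$$

In the rest of this appendix and in Appendix C, $C\in F^{d\times t}$ and $H\in F^{t\times h}$ denote a single block. Write $c_i$ for the columns of $C$ and $h_i^T$ for the rows of $H$. Call $(C,H)$ *regular at* $s\in F^t$ if $2\le h<t$, all maximal minors of $H$ are nonzero, and $[CD_sH,\ c_i,\ c_j]$ has rank $h+2$ for all $i\ne j$.

**Lemma 2.** *Over any field, let $(C,H)$ be regular at $s$. Fix nonzero $\mu_1,\dots,\mu_t$, and let $s'$ range over the vectors $s+\sum_{i\in I}\mu_ie_i$ with $|I|\le2$.*

*(a) If $\operatorname{im}(PD_{s'}H+CD_{s'}Q)\subset\operatorname{im}CD_{s'}H$ for all these $s'$, then $(P,Q)=(C\Lambda,-\Lambda H+HR)$ for some diagonal $\Lambda$ and some $R$.*

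*(b) If $Ms'\in\operatorname{im}CD_{s'}H$ for all these $s'$, then $M=C\operatorname{diag}(u)$ for some $u\in\operatorname{im}H$.*

*Proof.* Put $A_I=CD_{s'}H=A_\emptyset+\sum_{i\in I}\mu_ic_ih_i^T$. By regularity, we may compare coefficients of the columns of $[A_\emptyset,c_i,c_j]$. In particular, $A_I$ is injective and $c_i\notin\operatorname{im}A_{\{i\}}$.

(a) Subtract a pair $(0,HR)$ so that $PD_sH+CD_sQ=0$. With $p_i$ the columns of $P$ and $q_i^T$ the rows of $Q$, the hypothesis becomes

$$\operatorname{im}\sum_{i\in I}\mu_i(p_ih_i^T+c_iq_i^T)\subset\operatorname{im}A_I .$$

Taking $I=\{i\}$ shows that $h_i^Tv=0$ implies $q_i^Tv=0$. Thus $Q=-\Lambda H$ for a diagonal $\Lambda$. Subtract $(C\Lambda,-\Lambda H)$, so that $Q=0$.

Now $p_i=A_{\{i\}}v_i$ for a unique $v_i$. Since $h_i$ and $h_j$ are independent, $p_i$ also lies in $\operatorname{im}A_{\{i,j\}}$. Comparing coefficients gives $h_j^Tv_i=0$ for all $j\ne i$. Hence $v_i=0$ and $P=0$.

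(b) Subtract a matrix $C\operatorname{diag}(u)$, with $u\in\operatorname{im}H$, so that $Ms=0$. Then $\mu_iMe_i=A_{\{i\}}v_i$ for some $v_i$, and $A_{\{i\}}v_i+A_{\{j\}}v_j\in\operatorname{im}A_{\{i,j\}}$. Comparing coefficients again gives $h_j^Tv_i=0$ for $j\ne i$. Hence $M=0$. ∎

## Appendix C: Construction of Balanced Blocks

Let $H$ have rank $h$, and put $U=\operatorname{im}H$ and $B=\ker C$. Call $(C,H)$ *$(a,c)$-balanced* for a random vector $s$ if

$$\mathbb E\dim(E+CD_sG)-h\ \ge\ a\dim E+c(\dim G-h) \tag{9}$$

for all subspaces $E\subset F^d$ and $U\subset G\subset F^t$.

Balance is preserved under direct sums, with the random vectors concatenated. To see this, intersect $E$ and $G$ with the first summand and project them to the second. The dimension of $E+CD_sG$ is at least the sum of the two resulting dimensions.

### A. Two Extreme Gain Distributions

Let $J$ be a uniformly random $w$-subset of $\{1,\dots,t\}$. For any $t$ vectors, the mean rank of those indexed by $J$ is nondecreasing and concave in $w$, because the probability that one more vector enlarges the span is nonincreasing. This is the rank form of Han's inequality [11]. We use two consequences.

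If $G$ contains an MDS space of dimension $h\le w$, interpolation between $h$ and $t$ gives

$$\mathbb E\dim G|_J-h\ge\frac{w-h}{t-h}(\dim G-h). \tag{10}$$

If $w\le d\le t$ and any $d$ columns of $C$ are independent, interpolation between $0$ and $d$ gives

$$\mathbb E\dim(E+CF^J)-w\ge\Big(1-\frac wd\Big)\dim E. \tag{11}$$

**Lemma 3.** *Let $h<d<t$, and let $U$, $B$ and $U+B$ be MDS of dimensions $h$, $t-d$ and $h+t-d$. Let $a,c\in(0,1)$, and let $s$ be a uniformly random permutation of a fixed vector. Then $(C,H)$ is $(a,c)$-balanced in either of these cases:*

*(i) Exactly $w$ entries of $s$ are nonzero, and $h+c(t-h)\le w\le(1-a)d$.*

*(ii) Exactly $w$ entries of $s$ differ from some $\lambda\ne0$, and $ah+c(t-d)\le w\le(1-a-c)(d-h)$.*

*Proof.* Let $J$ be the set of those $w$ entries, and put $V=E+CD_sG$.

(i) The map $C$ is injective on $F^J$. Thus $CD_sG\subset CF^J$ has dimension $\dim G|_J$, and

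$$\dim V\ge\dim G|_J+\dim(E+CF^J)-w .$$

Apply (10) and (11).

(ii) Write $D_s=\lambda I+\Gamma$, where $\Gamma$ is supported exactly on $J$. Since $w\le d-h$, we have $(U+B)\cap F^J=0$. Hence $W=CU\oplus CF^J$ is a direct sum of dimension $h+w$. Put

$$U_1=\{u\in U:Cu\in E\},\qquad B_1=G\cap B .$$

We bound $V\cap W$ and $(V+W)/W$ separately.

For $u\in U_1$, we have $C\Gamma u=CD_su-\lambda Cu\in V$. For $b\in B_1$, we have $C\Gamma b=CD_sb\in V$. The space $CD_sU\subset V\cap W$ has dimension $h$ and meets $CF^J$ trivially. Therefore

$$\dim(V\cap W)\ge h+\dim(U_1\oplus B_1)|_J .$$

Let $f(w)$ be the mean of the last term, interpolated linearly. The MDS properties give

$$f(0)=0,\quad f(h)\ge\dim U_1,\quad f(t-d)\ge\dim B_1,\quad f(h+t-d)=\dim U_1+\dim B_1 .$$

Average these four points with weights $(1-a)(1-c)$, $a(1-c)$, $(1-a)c$ and $ac$. Concavity and monotonicity yield

$$f(w)\ge f\big(ah+c(t-d)\big)\ge a\dim U_1+c\dim B_1. \tag{12}$$

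Next, let $e=\dim\big((E+CG)/CU\big)$. Then $e\ge\dim E-\dim U_1$ and $e\ge\dim G-h-\dim B_1$. The induced map $F^t\to F^d/CU$ has the MDS kernel $U+B$, so (11) applies to it. Since $V+W=E+CG+CF^J$,

$$\begin{aligned}\mathbb E\dim\frac{V+W}{W}&\ge\Big(1-\frac w{d-h}\Big)e\ge(a+c)e\\&\ge a(\dim E-\dim U_1)+c(\dim G-h-\dim B_1).\end{aligned}$$

Adding (12) proves (9). ∎

Such blocks exist whenever $|F|>t$. Evaluate monomials at $t$ distinct nonzero points. Use degrees $0,\dots,h-1$ for $U$, and degrees $h,\dots,h+t-d-1$ for $B$.

### B. General Gain Distributions

Assume all $\Delta_i>0$. Then $|\mathcal A|\ge2$, and we can choose $a>\theta/\kappa$ and $c>\rho/\kappa$ with

$$a\delta+c(1-\rho)<\delta-\rho,\qquad \rho+c(1-\rho)<\epsilon,\qquad a\rho+c(1-\delta)<q. \tag{13}$$

Adjoin to $\mathbb Z$ the elements of $\mathcal A$ and the inverses of all nonzero differences in $\mathcal A\cup\{0\}$. This ring is finitely generated, so its quotient by a maximal ideal is a finite field $F_0$. The set $\mathcal A\cup\{0\}$ injects into $F_0$, and we identify it with its image.

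Call $s\in\mathcal A^t$ *typical* if every symbol frequency is within $\eta$ of its probability under $\nu$.

**Lemma 4.** *There is $\eta>0$ such that the following holds for all large $t$. Suppose $|d/t-\delta|\le\eta$ and $|h/t-\rho|\le\eta$. Let $F\supset F_0$ satisfy $e^{t^2}\le|F|\le e^{3t^2}$. Then some $(C,H)$ over $F$ is regular at every typical $s$, and is $(a,c)$-balanced for a uniformly random permutation of every typical $s$.*

*Proof.* **Step 1: Decompose $\nu$.** Choose $a'>a$ and $c'>c$ that still satisfy (13). There are numbers $\epsilon_0,q_0$ with

$$\begin{aligned}\rho+c'(1-\rho)&<\epsilon_0<\min\{\epsilon,\ (1-a')\delta\},\\ a'\rho+c'(1-\delta)&<q_0<\min\{q,\ (1-a'-c')(\delta-\rho)\}.\end{aligned}$$

Indeed, in each line, comparing the left side with the second entry of the minimum is exactly the first inequality of (13). In particular $a'+c'<1$.

Consider the polytope of laws $\pi$ on $\mathcal A$ with $\pi(0)\le1-\epsilon_0$ and $\pi(\lambda)\le1-q_0$ for all $\lambda\ne0$. It contains $\nu$ and contains no point mass. Each vertex therefore attains one of these upper bounds. Write $\nu=\sum_l\alpha_l\pi_l$ as a convex combination of vertices with all $\alpha_l>0$.

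Fix a typical $s$. Distribute its entries equal to $\lambda$ among parts indexed by $l$, in proportions $\alpha_l\pi_l(\lambda)/\nu(\lambda)$, up to rounding. Split $d$ and $h$ in proportions $\alpha_l$. For small $\eta$ and large $t$, every part satisfies one case of Lemma 3 with $(a',c')$. A direct sum gives a pair $(C_0,H_0)$ that is $(a',c')$-balanced for the uniform law on $\mathcal D$, the orbit of $s$ under permutations within parts.

**Step 2: Certify balance by a polynomial.** Let $K_0=t!$, and list $s_1,\dots,s_{K_0}$ with each element of $\mathcal D$ appearing equally often. Fix a complement $G_0$ of $\operatorname{im}H_0$. Put $n'=\lceil aK_0\rceil$ and $r'=\lceil cK_0\rceil$.

Apply Lemma 1 with $V_1=F^d$, $V_2=G_0$, $W_k=F^d/\operatorname{im}C_0D_kH_0$ and $T_0=0$. The maps are induced by the identity and by $C_0D_k$. Use $n'$ groups for $V_1$ and $r'$ groups for $V_2$, each $\xi_{kj}$ being one uniform scalar. Balance gives (8) with $\sigma=\Omega(K_0)$, so the failure probability is below one.

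Hence there are $z_k\in F^{n'}$ and $x_k\in F^{r'}$ such that

$$(P,Q,v_1,\dots,v_{K_0})\mapsto\big(Pz_k+CD_k(Qx_k+Hv_k)\big)_k \tag{14}$$

is injective at $(C,H)=(C_0,H_0)$. Here $P:F^{n'}\to F^d$, $Q:F^{r'}\to G_0$ and $v_k\in F^h$. We also used that each $C_0D_kH_0$ is injective, which follows from (9) with $E=0$ and $G=U$.

Some maximal minor $f(C,H)$ of (14) is thus a nonzero polynomial, of degree at most $2tK_0$. Suppose $f(C,H)\ne0$. Injectivity forces $H$ to have rank $h$ and $U\cap G_0=0$. Restrict (14) to $\operatorname{im}P\subset E$ and $\operatorname{im}Q\subset G\cap G_0$, and compare dimensions:

$$n'\dim E+r'(\dim G-h)+hK_0\le\sum_k\dim(E+CD_kG).$$

So $(C,H)$ is $(a,c)$-balanced for the uniform law on $\mathcal D$.

**Step 3: Symmetrize.** If $f(C\Pi,\Pi^{-1}H)\ne0$ for every permutation matrix $\Pi$, then balance holds for every permuted copy of $\mathcal D$. Averaging gives balance for a uniformly random permutation of $s$.

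Regularity at $s$ is also ensured by nonzero minors. For the condition on $i,j$, let $H$ be the inclusion of $h$ coordinates in $\operatorname{supp}s\setminus\{i,j\}$, and let $C$ be injective on these coordinates together with $i,j$. This is possible because $\rho<\min\{\epsilon,\delta\}$.

The product of all these polynomials, over all typical $s$, is nonzero and has degree $e^{O(t\log t)}<|F|$. It is therefore nonzero at some point over $F$. ∎

## Appendix D: Proof of Proposition 1(a)

### A. Rank Conditions

**Lemma 5.** *Assume all $\Delta_i>0$. With probability $1-\exp(-\Omega(n^{1/8}))$ over $S$, the following hold at every generic triple.*

*(a) Every $CD_kH$ is injective, and the kernel of (7) consists of the directions tangent to (3).*

*(b) If $\theta=1$ and $Ms_k\in\operatorname{im}CD_kH$ for all $k$, then $M=C\operatorname{diag}(u)$ with $u\in\operatorname{im}H$.*

*Proof.* Write the system in (b) as $Ms_k=CD_kHv_k$, with unknowns $M,v_1,\dots,v_K$. The listed solutions always exist, so each assertion is a lower bound on the rank of a polynomial matrix. A minor that is nonzero after reduction to an extension of $F_0$ is a nonzero polynomial in characteristic zero. It therefore suffices to verify the rank bounds at one point over such an extension.

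**Step 1: Choose the point.** Split each of $n,m,r$ as evenly as possible into $p=\lfloor n^{7/8}\rfloor$ parts $t_j,d_j,h_j$. Put $t=\max_jt_j\sim n^{1/8}$, and choose $F\supset F_0$ with $e^{t^2}\le|F|\le e^{2t^2}$. Take $C=\bigoplus_jC_j$ and $H=\bigoplus_jH_j$, with blocks from Lemma 4, and put $U_j=\operatorname{im}H_j$. Choose $X$ uniformly over $F$, independently of $S$.

Let $s_{kj}$, $D_{kj}$ and $x_{kj}$ denote the blocks of $s_k$, $D_k$ and $x_k$. All $s_{kj}$ are typical except with probability $\exp(-\Omega(t))$. On this event, regularity makes every $CD_kH$ injective.

A kernel vector of (7) satisfies, in block row $i$,

$$\sum_j\big(\dot C_{ij}D_{kj}H_jx_{kj}+C_iD_{ki}\dot H_{ij}x_{kj}\big)\in C_iD_{ki}U_i\quad\text{for all }k. \tag{15}$$

**Step 2: Off-diagonal blocks.** Fix $i$ and condition on $(s_{ki},x_{ki})_k$. In Lemma 1, take

$$V_1=F^{d_i}\ \ (V_1=0\text{ if }\theta=0),\qquad V_2=F^{t_i}/U_i,\qquad W_k=F^{d_i}/C_iD_{ki}U_i .$$

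The maps are induced by the identity and by $C_iD_{ki}$. Let $T_0$ be the space of all possible contributions of the term $j=i$ to (15), so that $\dim T_0\le2t^2$. For $j\ne i$, let $\xi_{kj}=(D_{kj}H_jx_{kj},\,x_{kj})$.

We first check the hyperplane condition. Put $\nu_\ast=\min_{\lambda\in\mathcal A}\nu(\lambda)$. A nonzero linear form $(\alpha,\beta)$ takes the value $(H_j^TD_{kj}\alpha+\beta)^Tx_{kj}$ on $\xi_{kj}$. If $\alpha=0$, the coefficient vector is nonzero. If $\alpha_l\ne0$, then given the other gains, at most one value of the $l$th gain makes it zero, since $H_j$ has no zero row. As $x_{kj}$ is uniform, we may take $\gamma=\nu_\ast/2$.

We next check (8). Its summands are i.i.d. and lie in $[0,t]$. By Lemma 4, their mean is at least $(1-o(1))(a\dim E_1+c\dim E_2)$. There are $e^{O(t^4)}$ pairs of subspaces, and $a\kappa>\theta$, $c\kappa>\rho$. Hoeffding's inequality gives (8) with $\sigma=\Omega(n)$, except with probability $\exp(O(t^4)-\Omega(n/t^2))$.

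Lemma 1 then fails with probability at most $p\exp(O(t^4)-\Omega(n/t))$. Both bounds are $\exp(-\Omega(n^{3/4}))$. After a union bound over $i$, every kernel vector has $\dot C_{ij}=0$ and $\operatorname{im}\dot H_{ij}\subset U_i$ for all $j\ne i$.

**Step 3: Diagonal blocks.** Fix a pair $(P,Q)$ that is not of the form in Lemma 2(a). Call a gain vector *detecting* if the inclusion in Lemma 2(a) fails at it. We claim that a random vector is detecting with probability at least $\nu_\ast^2/(2t^2)$.

Apply a fixed cyclic permutation of $\mathcal A$ to the coordinates in a set $I$ with $|I|\le2$. There are at most $t^2$ such maps, and each changes probabilities by a factor at most $\nu_\ast^{-2}$. If the claim failed, some typical $s$ would have no detecting image under any of them. This contradicts Lemma 2.

When $s_{ki}$ is detecting, a uniform $x_{ki}$ violates

$$(PD_{ki}H_i+C_iD_{ki}Q)x_{ki}\in C_iD_{ki}U_i$$

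with probability at least $1/2$. So $(P,Q)$ satisfies all $K$ of these conditions with probability $\exp(-\Omega(n/t^2))$. Take a union bound over $i$ and over the $e^{O(t^4)}$ pairs.

Together with Step 2, this shows that every kernel vector has $\dot C=C\Lambda$ and $\dot H=-\Lambda H+HR$. If $\theta=0$, then $\Lambda=0$, since $C$ has no zero column. Injectivity of $CD_kH$ determines $\dot X$. The kernel therefore has dimension at most $r^2+\theta n$, which proves (a).

**Step 4: The system in (b).** Its block row $i$ reads $\sum_jM_{ij}s_{kj}\in C_iD_{ki}U_i$. Repeat Step 2 with $V_1$ alone, $\xi_{kj}=s_{kj}$ and $\gamma=\nu_\ast$. Since $a\kappa>1$, this gives $M_{ij}=0$ for $j\ne i$. Repeat Step 3 with Lemma 2(b). This gives $M_{ii}=C_i\operatorname{diag}(u_i)$ with $u_i\in U_i$. The solution space has dimension $r$, as required. ∎

### B. From Local to Global Uniqueness

By a union bound, we may assume that Lemma 5 holds for $S$ and for $S$ with any one column deleted. The use of such redundancy to prove global uniqueness comes from rigidity theory; see [4] for matrix completion.

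Let $(C',H',X')$ have the same output as the generic triple $(C,H,X)$. Refactoring $H'X'$ if needed, we may assume that $H'$ has rank $r$. This loses nothing: we will show that $H'X'=\Lambda HX$, which has rank $r$ because $\kappa>\rho$.

Normalize both triples by (3). If $\theta=1$, make one entry of each nonzero column of $C$ and $C'$ equal to one. Then make $H$ and $H'$ each contain an $r\times r$ identity submatrix.

Let $\mathbb L=\mathbb Q(S)$ if $\theta=1$, and $\mathbb L=\mathbb Q(S,C)$ if $\theta=0$. Each of the fields $\Theta=\mathbb L(C,H)$ and $\Theta'=\mathbb L(C',H')$ is generated over $\mathbb L$ by at most

$$d_0=\theta(m-1)n+r(n-r)$$

elements. In characteristic zero, the transcendence degree of a family of polynomials equals the generic rank of its Jacobian. Lemma 5(a) thus gives

$$\operatorname{trdeg}_{\mathbb L}\mathbb L(Y)=d_0+rK,\qquad \operatorname{trdeg}_{\mathbb L}\mathbb L(Y_{-k})=d_0+r(K-1), \tag{16}$$

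where the subscript $-k$ deletes column $k$.

The first equality shows that the entries of $X$ are algebraically independent over $\Theta$. The second shows that $\Theta'(X'_{-k})$ is algebraic over its subfield $\mathbb L(Y_{-k})$. Hence every element of $\Theta'$ is algebraic over $\Theta(X_{-k})$, for every $k$.

A minimal polynomial is unchanged by a purely transcendental extension. The minimal polynomial of such an element over $\Theta(X)$ therefore has coefficients in $\bigcap_k\Theta(X_{-k})=\Theta$. So $\Theta'$ is algebraic over $\Theta$, and the entries of $X$ remain algebraically independent over the compositum $\Theta\Theta'$.

A linear form over $\Theta'$ that vanishes on $\operatorname{im}C'D_kH'$ vanishes on $y_k=CD_kHx_k$. By the independence of the entries of $x_k$, it vanishes on $\operatorname{im}CD_kH$. This space has dimension $r$, so

$$\operatorname{im}C'D_kH'=\operatorname{im}CD_kH\quad\text{for all }k. \tag{17}$$

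*Case $\theta=0$.* Let $u'\in\operatorname{im}H'$. By (17), the direction $\dot H=u'e_1^T$ extends to a kernel vector of (7). Lemma 5(a) gives $u'\in\operatorname{im}H$. Thus $\operatorname{im}H'=\operatorname{im}H$.

*Case $\theta=1$.* For $u'\in\operatorname{im}H'$, apply Lemma 5(b) to $M=C'\operatorname{diag}(u')$. We obtain a linear map $g:\operatorname{im}H'\to\operatorname{im}H$ with

$$u'_ic'_i=g(u')_i\,c_i\quad\text{for all }i. \tag{18}$$

Then $C'D_ku'=CD_kg(u')$, so $g$ is bijective by (17). Choosing $u'$ with $g(u')_i\ne0$ shows that $c_i'$ is a nonzero multiple of $c_i$. Hence $C'=C\Lambda^{-1}$, and (18) gives $\operatorname{im}H'=\Lambda\operatorname{im}H$.

In both cases $H'=\Lambda HR^{-1}$ for an invertible $R$. Injectivity of $CD_kH$ then gives $X'=RX$. ∎

## Appendix E: Proof of Proposition 3

If $\Delta<0$, the number of unknown entries minus the dimension of the ambiguity exceeds $N_{L+1}K$. The constant rank theorem then excludes identifiability. Assume from now on that $\Delta>0$.

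### A. Rank Condition

We show that the kernel of the differential consists of ambiguity directions. Since the gains are generic too, it suffices to exhibit one choice of gains and factors over a prime field with this property.

Choose $a_\ell>\rho_\ell/\kappa$ with

$$a_1(1-\rho_1)+\sum_{\ell=2}^La_\ell\rho_{\ell+1}<\rho_{L+1}-\rho_1 .$$

Fix a large constant $t$ and use $p=\lfloor n/t\rfloor$ blocks. Block $j$ has widths $t_\ell=\lfloor(N_\ell+j-1)/p\rfloor=\rho_\ell t+O(1)$. These widths inherit the ordering of the $N_\ell$, and only boundedly many shapes occur.

For one block, with diagonal gain matrices $D_1,\dots,D_{L-1}$, write

$$G_\ell=H_\ell D_{\ell-1}H_{\ell-1}\cdots D_1H_1 .$$

Over a fixed large prime field, choose the $H_\ell$ so that all their minors are nonzero and each pair $(H_\ell,\ H_{\ell-1}\cdots H_1)$ is regular at the all-ones vector. These are finitely many nonzero polynomial conditions, because $t_1$ is the smallest width. Call the gains *admissible* if $G_L$ is injective.

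**Step 1: Balance.** Put

$$w_1=t_1+\lceil a_1(t_2-t_1)\rceil,\qquad w_\ell=w_{\ell-1}+\lceil a_\ell t_{\ell+1}\rceil\quad(1<\ell<L),\qquad w_L=t_{L+1}.$$

For large $t$, we also have $w_L-w_{L-1}\ge a_Lt_{L+1}$. Let $D_\ell$ be the indicator of an independent uniform $w_\ell$-subset $J_\ell$, so that $D_L=I$. These gains are admissible, since the $w_\ell$ increase and all minors are nonzero.

Take subspaces $E_\ell\subset F^{t_{\ell+1}}$ with $E_1\supset\operatorname{im}H_1$. Define $Q_1=D_1E_1$ and $Q_\ell=D_\ell(E_\ell+H_\ell Q_{\ell-1})$. By (10), $\mathbb E\dim Q_1-t_1\ge a_1(\dim E_1-t_1)$.

For $\ell\ge2$, the space $U_\ell=H_\ell F^{J_{\ell-1}}$ is MDS of dimension $w_{\ell-1}$ and contains $H_\ell Q_{\ell-1}$. Hence

$$\dim Q_\ell-\dim Q_{\ell-1}\ge\dim(E_\ell+U_\ell)|_{J_\ell}-w_{\ell-1}.$$

Average over $J_\ell$ using (10). Then average over $J_{\ell-1}$ using (11), which applies because $t_\ell\ge t_{\ell+1}$. The mean of the right side is at least

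$$\frac{w_\ell-w_{\ell-1}}{t_{\ell+1}-w_{\ell-1}}\Big(1-\frac{w_{\ell-1}}{t_{\ell+1}}\Big)\dim E_\ell\ \ge\ a_\ell\dim E_\ell .$$

Summing over the layers gives

$$\mathbb E\dim Q_L-t_1\ge a_1(\dim E_1-t_1)+\sum_{\ell\ge2}a_\ell\dim E_\ell. \tag{19}$$

**Step 2: Off-diagonal blocks.** Fix $\beta>0$ with $(1-\beta)a_\ell\kappa>\rho_\ell$ for all $\ell$. Independently for each block and column, use the gains of Step 1 with probability $1-\beta$. Otherwise use uniformly random admissible gains. Choose $X$ uniformly.

Let $\xi_{kj}$ list the inputs to the $L$ matrices of block $j$ in column $k$. Its support contains zero. To see that it lies in no hyperplane, take a nonzero linear form and the last layer that it involves. If this is the first layer, vary the input. Otherwise, start from all-ones gains and change one gain at a coordinate that the form uses in that layer. Regularity shows that the new gains are admissible and that the value of the form changes for a suitable input. Since there are finitely many block shapes and hyperplanes, the hyperplane condition holds with a constant $\gamma>0$.

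For block row $i$, apply Lemma 1 with

$$V_1=F^{t_2}/\operatorname{im}H_1,\qquad V_\ell=F^{t_{\ell+1}}\ (\ell\ge2),\qquad W_k=F^{t_{L+1}}/\operatorname{im}G_L .$$

The map $\Phi_{k\ell}$ is the part of the block after $H_\ell$, with the gains of column $k$. As before, $T_0$ contains the contributions of the diagonal blocks. By (19) and Hoeffding's inequality, (8) holds with $\sigma=\Omega(n)$ except with probability $e^{-\Omega(n)}$. Thus, with high probability, every kernel vector has vanishing off-diagonal blocks, modulo $\operatorname{im}H_1$ in the first layer.

**Step 3: Diagonal blocks.** With high probability, every combination of admissible gains and input occurs in every block. The diagonal blocks of a kernel vector then satisfy $\operatorname{im}\dot G_L\subset\operatorname{im}G_L$ whenever $G_L$ is injective.

Lemma 2(a), applied around all-ones gains, gives $\dot H_L=H_L\Lambda$. Subtract the corresponding ambiguity direction, so that $\dot H_L=0$.

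Now take any earlier gains for which $G_{L-1}$ is injective. Let $D_{L-1}$ select $t_1$ fixed independent rows of $G_{L-1}$ and one arbitrary further row. The map $H_L$ is injective on these coordinates. Each column of $\dot G_{L-1}$ therefore agrees there with a vector of $\operatorname{im}G_{L-1}$, and the fixed rows determine that vector. Hence $\operatorname{im}\dot G_{L-1}\subset\operatorname{im}G_{L-1}$.

Descending through the layers leaves $\dot H_1=H_1R$. Admissibility then determines $\dot X$. This proves the rank condition for large $n$, both with $K$ and with $K-1$ columns.

### B. Global Uniqueness

Normalize the true solution and a competing one as in Appendix D, scaling columns from the last layer down to the second. Let $\Theta$ and $\Theta'$ be the fields generated over $\mathbb Q$ by their respective matrices $H^{(\ell)}$. Each has at most

$$d_0=\sum_{\ell=1}^LN_\ell N_{\ell+1}-\sum_{\ell=2}^LN_\ell-N_1^2$$

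generators. The two equalities in (16) hold over $\mathbb Q(S)$ and $\mathbb Q(S_{-k})$, respectively, where $S$ denotes all gains. Hence the entries of $(S,X)$ are algebraically independent over $\Theta$, and $\Theta'$ is algebraic over $\Theta(S_{-k},X_{-k})$ for every $k$. As before, $\Theta'$ is algebraic over $\Theta$.

Let $G_\ell$ and $G'_\ell$ now be the full-size products for the two solutions, with the gains of the first column. The proof of (17) gives $\operatorname{im}G'_L=\operatorname{im}G_L$, and these gains are algebraically independent over $\Theta\Theta'$.

Work over the field generated by $\Theta\Theta'$ and the earlier gains of that column. For $u'\in\operatorname{im}G'_{L-1}$, put $M=H'^{(L)}\operatorname{diag}(u')$. The matrix $[H^{(L)}D_sG_{L-1},\ Ms]$ has rank at most $N_1$ for generic $s$, and hence for all $s$. The generic pair $(H^{(L)},G_{L-1})$ is regular at the all-ones vector, so Lemma 2(b) applies. The argument following (18) yields

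$$H'^{(L)}=H^{(L)}\Lambda^{-1},\qquad \operatorname{im}G'_{L-1}=\Lambda\operatorname{im}G_{L-1},$$

where $\Lambda$ has entries in $\Theta\Theta'$.

Absorb $\Lambda$ into $H'^{(L-1)}$ and repeat for the preceding layer. The process ends with $\operatorname{im}H'^{(1)}=\operatorname{im}H^{(1)}$, so $H'^{(1)}=H^{(1)}R^{-1}$. The end-to-end matrix of every column is injective, so $X'=RX$. ∎
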